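# Logarithmic Rules and the Least Cost of Bluff-Proof Markets for Conditionally Independent Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A sponsor wants a market maker that always pays at least as well as a given scoring rule for news about chosen variables, and under which prompt truthful reporting is an equilibrium. We find the least subsidy this requires when traders are risk neutral, signals are independent given a finite state, and payments may depend in any way on the state and on earlier reports. If every base variable is offered the same logarithmic rule, then the logarithmic rule on all combinations is the unique cheapest design. For two or more independent binary variables with a common smooth base rule, only a logarithmic base rule can be made truthful at the cost of separate markets. If each trader specializes in one of several independent binary variables, a logarithmic market on a function of them costs its entropy-weighted total influence. Finally, for any smooth rule on one variable, with $N$ equally likely states behind each of its values, the least cost is asymptotically $\kappa\log N$. Here $\kappa$ solves a convex program, and when it is finite a weighted logarithmic rule attains this rate.

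## Introduction

Hanson (2002) gave two reasons to run a prediction market with the logarithmic scoring rule. It makes bets modular, and it extends from base variables to all of their combinations at no extra cost. Both arguments treat a report as the trader's honest estimate. But a trader who will trade again may do better to wait until others have spoken, or to mislead them and later collect for the correction.

Much is known about when this happens under a given rule. With the logarithmic rule, truthful reporting is an equilibrium if signals are independent given the event being scored, and it can fail if they are unconditionally independent (Dimitrov & Sami, 2008; Chen et al., 2010; Gao, Zhang, & Chen, 2013). Under a separability condition information comes out eventually (Ostrovsky, 2012). Whether it comes out at once depends on whether signals are substitutes (Chen & Waggoner, 2016). Equilibria with two traders and three turns can be approximated in several regimes (Kong & Schoenebeck, 2018; Anunrojwong, Chen, Waggoner, & Xu, 2019).

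Less is known about what a sponsor should build. Chen and Waggoner asked whether a rule can be designed to make given signals substitutes, and gave largely negative answers for rules that score only the event of interest. Chen and Pennock (2007) related subsidy to liquidity without strategic timing. Frankel and Kamenica (2019) characterized payments that stop a single seller of information from delaying. Conitzer (2009) studied direct mechanisms, including ones that pay marginal contributions. To our knowledge, no earlier work finds the least subsidy at which a market can be both liquid and truthful.

This paper finds it for risk-neutral traders whose signals are independent given the full state. We allow any market maker whose payments depend on the state and on the reports made so far, so its liquidity may vary with time or volume. We ask two things of it. A trader must always be able to earn what a stand-alone market on any of the sponsor's variables would pay her. And whatever the signals and the order of turns, there must be an equilibrium in which everyone reveals her information at her first turn.

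The main result is a converse to Hanson's cost argument: the sponsor must pay for the combinations whether she wants them or not. If each base variable is offered the same logarithmic rule, every truthful trader must be paid, in expectation, at least what the full combinatorial logarithmic rule would pay her. That rule is the only cheapest design (Theorem 1). Its modularity thus follows from truthfulness and cost minimization. Moreover, for two or more independent binary variables with a common smooth base rule, no other base rule makes truthful combination free (Theorem 2).

We then price a single question. Theorem 3 gives the exact least cost of a logarithmic market on a function of independent binary variables, when each trader knows about one of them. Theorem 4 allows all conditionally independent signals and any smooth rule. It gives the leading term of the least cost as the number of equally likely states behind each answer grows.

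For example, suppose that all eight patterns of rain over three days are equally likely, and that the sponsor cares only about the third day. One trader knows whether it rains on the first day. A second knows whether the weather changes between the first two days, and a third knows whether it changes between the last two. In a market on the third day alone, whoever speaks last collects the whole subsidy. To make all three speak promptly, the sponsor must offer each of them that amount. The total is exactly the cost of a logarithmic market on all eight patterns.

We first define the model and a family of truthful rules, and then treat the costs of combinations and of single questions. Proofs are in the Appendix.

## Market Makers and Bluffing

There is a finite set $\Omega$ of states $\omega$, and the true state is observed when the market closes. In a combinatorial market, $\omega$ lists the values of base variables $X_1,\dots,X_n$. The common prior $\pi$, and all estimates and beliefs, are strictly positive distributions on $\Omega$. We write $p_Y$ for the distribution of a variable $Y$ under $p$. Entropy is $H$, relative entropy is $\mathrm{KL}(q\|p)=\sum_\omega q(\omega)\log(q(\omega)/p(\omega))$, and logarithms are natural.

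A *signal* takes finitely many values $s$, with strictly positive likelihoods $l^s(\omega)$. Under an estimate $p$, the value $s$ has probability $p(s)$ and leads to the posterior $p|s$. Different traders' signals are independent given $\omega$. As the rain example shows, they may still be strongly complementary about any one variable.

A *game* consists of finitely many risk-neutral traders, a signal for each, and a finite order of turns in which a trader may appear many times. The traders know the game, but the market maker does not. At her turn a trader sees the history $h=(\pi,p_1,\dots,p_t)$ of estimates, whose last entry we call $p$, and posts a new estimate $r$.

A *market maker* is any function $x(h,r)\in\mathbb R^\Omega$ giving that trader's payment in each state. Posting $r=p$ is a *pass* and pays zero. A market scoring rule is the special case $x(h,r)=S(r)-S(p)$ for a proper score $S$. The payment may ignore much of $r$, so markets on only a few variables are included.

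Play is *truthful* if each posted estimate is the posterior given the signals of all traders who have had a turn. The market maker is *bluff-proof* if every game has a Bayes–Nash equilibrium with truthful play. Our lower bounds therefore also hold for any stronger equilibrium concept.

A truthful trader with belief $q$ expects the profit

$$W(h,q)=q\cdot x(h,q).$$

The *cost* of the market maker is the supremum of the expected total of these profits, over all finite martingales of estimates that start at $\pi$. It is at most the worst-case loss. For a market scoring rule it is the expected payment when the state becomes known, which is Hanson's measure. The *least cost* over a class of market makers means the infimum.

It remains to say what the sponsor is buying. A *base rule* for a variable $Y$ is a convex, twice continuously differentiable function $g$ on the strictly positive distributions of $Y$. It is the expected score function of a proper scoring rule (Savage, 1971). In a stand-alone market with this rule and price $p_Y$, a trader with belief $q$ earns

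$$D_g(q_Y\|p_Y)=g(q_Y)-g(p_Y)-\nabla g(p_Y)\cdot(q_Y-p_Y).$$

The *logarithmic rule of depth $b>0$* has $g=-bH$ and $D_g=b\,\mathrm{KL}$. A market maker *supports* $g$ on $Y$ if, for every history $h$ and belief $q$,

$$\sup_r\; q\cdot x(h,r)\ \ge\ D_g(q_Y\|p_Y). \tag{1}$$

This is a standing offer to pay for news about $Y$. It is what gives traders a reason to go and find such news.

The offer also gives each trader the option of waiting. For a market maker that supports a base rule $g$ on each variable $Y$ in some list, define

$$F(q,p)=\sup\ \sum_s q(s)\,\max_Y D_g\big((q|s)_Y\,\big\|\,(p|s)_Y\big), \tag{2}$$

where the supremum is over all signals.

**Lemma 1** *If the market maker is bluff-proof, then for all $h,q,r$ we have $W(h,q)\ge q\cdot x(h,r)$ and $W(h,q)\ge F(q,p)$.*

We may also use signals with zero likelihoods in (2), by mixing them with a little uniform noise and taking a limit. In doing so we keep only the terms whose limiting distributions of $Y$ are strictly positive. The other terms are nonnegative and can be dropped. For the logarithmic rule all terms can be kept, because relative entropy is lower semicontinuous.

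## Weighted Logarithmic Rules

Given weights $w(\omega)\ge0$, not all zero, the *weighted logarithmic rule* has the score

$$S_w(p)(\omega)=w(\omega)\log\frac{p(\omega)}{w\cdot p}.$$

This is a conditional likelihood score of the kind used by Diks, Panchenko, and van Dijk (2011). Let $p^w(\omega)=w(\omega)p(\omega)/(w\cdot p)$. The expected score is $G_w(p)=p\cdot S_w(p)$, and a truthful trader earns

$$D_w(q\|p)=(w\cdot q)\,\mathrm{KL}(q^w\|p^w).$$

Constant weights $w\equiv b$ give Hanson's *combinatorial logarithmic rule*, which pays $x(h,r)=b\log(r/p)$.

**Lemma 2** *Any finite sum of weighted logarithmic market scoring rules is bluff-proof. Its cost is the sum of the terms $(w\cdot\pi)H(\pi^w)$.*

For constant weights, truthfulness is due to Chen et al. (2010). The extension uses the same chain rule for relative entropy.

## Costs of Combinations

Suppose the sponsor wants a logarithmic market of depth $b$ on each base variable. She need not care about any combination of them.

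**Theorem 1** *Let a bluff-proof market maker support the logarithmic rule of depth $b$ on every base variable. Then for every history $h$ and belief $q$,*

$$W(h,q)\ \ge\ b\,\mathrm{KL}(q\|p).$$

*Its cost is at least $bH(\pi)$, with equality if and only if it is the combinatorial logarithmic rule of depth $b$. That rule is bluff-proof and supports all of these base rules.*

The bound holds trade by trade. Even news that changes no base estimate must be paid for in full. The reason is that, for any such news, there is a second signal that would turn all of it into news about base variables. A market maker who does not know the game cannot rule out that the next trader holds this signal.

The proof of the inequality uses (1) only two turns after $h$. So if the promised depth is $b_t$ at turn $t$, the trader at turn $t$ must still be paid at least $b_{t+2}\,\mathrm{KL}(q\|p)$. Shrinking liquidity over time does not remove the need to pay for combinations.

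One might hope that each base rule has its own cheap combinatorial extension. For binary variables, write $g(a)$ for the base rule as a function of the probability $a$ of the value 1, and let $\pi_v$ be the prior probability that $X_v=1$. A stand-alone market starting at $a$ costs

$$c(a)=a\,g(1)+(1-a)\,g(0)-g(a).$$

**Theorem 2** *Let there be $n\ge2$ binary base variables, independent under $\pi$. Let $g$ be a base rule that is not affine and extends continuously to $[0,1]$. The least cost of a bluff-proof market maker that supports $g$ on every base variable is at least $\sum_v c(\pi_v)$. It equals this sum if and only if $g$ is a logarithmic rule, up to an affine term.*

Thus the absence of an extra charge for combinations characterizes the logarithm, once traders are strategic. Two variables are enough.

## Costs of Single Questions

Now suppose the sponsor cares about one variable $Y=f(X_1,\dots,X_n)$, where the $X_v$ are binary and independent under $\pi$. Call a trader a *specialist* if her signal depends on only one $X_v$. Specialists' signals are unconditionally independent, which is the setting of the known bluffing examples.

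Say that a market maker *serves specialists at depth $b$* if it meets our two requirements as far as specialists are concerned:

- Every game among specialists has a truthful equilibrium.
- Inequality (1) holds for the logarithmic rule of depth $b$ on $Y$ whenever the estimates in $h$ are product distributions and $q$ is a product distribution that differs from $p$ in one marginal.

Variable $v$ is *pivotal* at $\omega$ if flipping it changes $f$. Its *influence* $\mathrm{Inf}_v$ is the prior probability that it is pivotal.

**Theorem 3** *The least cost of serving specialists at depth $b$ is exactly*

$$b\sum_v \mathrm{Inf}_v\,H(X_v).$$

*It is attained by the bluff-proof market scoring rule*

$$x(h,r)(\omega)=b\sum_{v\text{ pivotal at }\omega}\log\frac{r(\omega_v\mid\omega_{-v})}{p(\omega_v\mid\omega_{-v})}. \tag{3}$$

Rule (3) is the pseudo-likelihood of Besag (1975), restricted to pivotal variables. A specialist is paid a logarithmic score on her own variable, and the bet is called off if that variable turns out not to matter. Under the uniform prior, a truthful market on the majority of $n$ variables thus costs on the order of $b\sqrt n$, and a market on their parity costs $bn\log2$. (For these influences see O'Donnell, 2014.)

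**Corollary** *Under the uniform prior on $n$ binary variables, a bluff-proof market maker that supports the logarithmic rule of depth $b$ on $X_n$ alone costs at least $bn\log2$. This is the cost of the full combinatorial logarithmic rule.*

Indeed, $X_n$ is the parity of the independent variables $X_1,\ X_1\oplus X_2,\ \dots,\ X_{n-1}\oplus X_n$. Apply Theorem 3 with these as the base variables.

Finally, we allow any base rule and all signals. Let $Y$ take values $y$ in a finite set $\mathcal Y$, with fixed prior probabilities $\pi_y>0$, and let each value split into $N$ equally likely states. Given a base rule $g$ for $Y$, call weights $w=(w_y)$ *adequate* if $G_w-g$ is convex on the strictly positive distributions of $Y$. Define

$$\kappa=\inf\Big\{\sum_y\pi_yw_y:\ w\text{ adequate}\Big\},$$

with $\kappa=\infty$ if no weights are adequate. The proof of the next theorem shows that adequacy is a system of linear inequalities in $w$, so this is a convex program.

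**Theorem 4** *Let $g$ be a base rule for $Y$ that is not affine, and let $C_N$ be the least cost of a bluff-proof market maker that supports it. Then $\kappa>0$ and*

$$\lim_{N\to\infty}\frac{C_N}{\log N}=\kappa.$$

*If $\kappa$ is finite, a weighted logarithmic rule whose weights depend only on $Y$ attains this rate.*

So whichever smooth rule the sponsor starts from, the cost of truthfulness grows with the number of states that traders might know about. Whenever that growth is logarithmic, a weighted logarithmic rule is cheapest to first order.

For the logarithmic base rule of depth $b$ we have $\kappa=b$, however lopsided the prior on $Y$ is. For the quadratic rule $g(a)=ba^2$ on an even-odds event we have $\kappa=b/2$. The stand-alone quadratic market costs $b/4$, while the cheapest bluff-proof one costs about $(b/2)\log N$.

## Conclusion

A market that promises to reward news about a variable also rewards waiting until other traders have made one's news relevant to that variable. To get prompt reports, the market must pay for this option in advance. We have computed what that costs for risk-neutral traders with conditionally independent signals. For logarithmic base markets of equal depth on all variables, it costs exactly what the combinatorial logarithmic rule pays. For independent specialists and one question, the cost is given by the influences of their variables. For other smooth rules on one question, weighted logarithmic rules give the leading term.

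These results concern the existence of a truthful equilibrium, and do not exclude other equilibria. They require the state to be observed at the close, in enough detail to make signals conditionally independent. Two questions remain open. One is the exact least cost of a non-logarithmic base rule for a fixed number of states. The other is whether payments that depend on later reports can lower the costs in Theorems 1, 2 and 4.

## Appendix

### Proof of Lemma 1

Let $h=(p_0,\dots,p_t)$, with $p_0=\pi$ and $p_t=p$. For $u=1,\dots,t$, give trader $u$ a binary signal, one of whose likelihood vectors is a small multiple of $p_u/p_{u-1}$. Give Alice a three-valued signal. One of its likelihood vectors is a small multiple of $q/p$, another is a small constant, and the third is the remainder.

Let the order be $1,\dots,t$, Alice. In a truthful equilibrium, with positive probability Alice sees $h$ and has belief $q$. She then earns $W(h,q)$, and could earn $q\cdot x(h,r)$ by posting $r$. This gives the first inequality.

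Now add Bob, who has an arbitrary signal with values $s$, and let the order be $1,\dots,t$, Alice, Bob, Alice. In a truthful equilibrium Alice posts $q$ and later passes, so she again earns $W(h,q)$.

Suppose she instead passes at her first turn. This is what she does when her likelihood is constant, so the history stays on the equilibrium path, and Bob posts $p|s$. The ratio $(p|s)/p$ reveals his likelihood vector up to a constant. By conditional independence, her belief becomes $q|s$, and she assigned probability $q(s)$ to this value. By (1), she can now earn arbitrarily close to the largest $D_g((q|s)_Y\|(p|s)_Y)$. Since the deviation is not profitable, $W(h,q)\ge F(q,p)$. QED.

### Proof of Lemma 2

For any signal, $(q|s)^w=q^w|s$ and $q(s)\,(w\cdot(q|s))=(w\cdot q)\,q^w(s)$. The chain rule for relative entropy therefore gives

$$\sum_s q(s)D_w(q|s\,\|\,p|s)=(w\cdot q)\sum_s q^w(s)\,\mathrm{KL}(q^w|s\,\|\,p^w|s)\le D_w(q\|p). \tag{4}$$

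The same inequality holds for any sum $D$ of such divergences.

Let each trader, at her first turn, multiply the current estimate by her likelihood vector and normalize. Let her pass at all later turns. This play is truthful.

Consider one trader who deviates. She can read the others' likelihood vectors from their reports. Let $q$ be her current posterior and $p$ the current estimate.

- When she posts $r$, her expected profit is $D(q\|p)-D(q\|r)$. This is exactly the fall in the divergence between her belief and the estimate.
- When another trader moves for the first time, $(q,p)$ becomes $(q|s,p|s)$. By (4), this does not raise the divergence in expectation.

Since $D\ge0$, her total expected profit is at most the value of $D(q\|p)$ at her first turn. Truthful play earns that amount, so it is an equilibrium.

The expected payments along a martingale sum to $E\,G_w(p_T)-G_w(\pi)$. The function $G_w$ is convex and extends continuously to the closed simplex. Hence the supremum is approached as the state is revealed, and equals

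$$-\sum_\omega\pi(\omega)w(\omega)\log w(\omega)-G_w(\pi)=(w\cdot\pi)H(\pi^w).$$

The same martingales approach the supremum for every $w$, so the costs of a sum of rules add. QED.

### Proof of Theorem 1

We use the classical splitting of a mean-zero distribution into two-point distributions with mean zero (Kallenberg, 2002). Let $\lambda$ be a nonzero function on finitely many cells $i$ with probabilities $p_i$. Suppose that $E\lambda=0$, and let $m=E\max(\lambda,0)$.

The *pairing signal* for $\lambda$ works as follows. If the true cell $i$ has $\lambda_i=0$, it announces $\{i\}$. Otherwise it draws a cell $j$ where $\lambda$ has the opposite sign, with probability $p_j|\lambda_j|/m$, and announces the unordered pair $\{i,j\}$. For $\lambda_i>0>\lambda_j$ we have

$$p(\{i,j\})=\frac{p_ip_j(\lambda_i-\lambda_j)}{m},\qquad p(i\mid\{i,j\})=\frac{|\lambda_j|}{\lambda_i-\lambda_j}. \tag{5}$$

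Given this pair, $\lambda$ has mean zero and variance $\lambda_i|\lambda_j|$.

For $q\ne p$, take the cells to be the states and take $\lambda=q/p-1$. Then $q(s)=p(s)\,E_p[1+\lambda\mid s]=p(s)$ for every announcement $s$. The chain rule gives

$$\mathrm{KL}(q\|p)=\sum_s q(s)\,\mathrm{KL}(q|s\,\|\,p|s).$$

Singletons contribute zero. The two states in a pair differ in some base variable, and given the pair, that variable determines the state. So its marginal relative entropy equals $\mathrm{KL}(q|s\,\|\,p|s)$. Hence $F(q,p)\ge b\,\mathrm{KL}(q\|p)$, and Lemma 1 gives the inequality of the theorem.

Along any martingale, the expected relative entropies of the steps sum to $H(\pi)-E\,H(p_T)$. Ending with a nearly perfect signal shows that the cost is at least $bH(\pi)$.

Suppose the cost equals $bH(\pi)$. Any step from a history $h$ to an estimate $q$ occurs with positive probability in some martingale, as in the proof of Lemma 1. That martingale can be extended by a nearly perfect signal. A strict inequality at this step would thus push the cost above $bH(\pi)$. So $W(h,q)=b\,\mathrm{KL}(q\|p)$ for all $h$ and $q$.

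By the first part of Lemma 1, the function

$$q\mapsto b\,\mathrm{KL}(q\|p)-q\cdot x(h,r)$$

is nonnegative, and it vanishes at $q=r$. Its derivative along the simplex is therefore zero at $r$, so $x(h,r)-b\log(r/p)$ is constant across states. The constant is zero because the function vanishes at $r$.

Conversely, by Lemma 2 the combinatorial logarithmic rule is bluff-proof and costs $bH(\pi)$. It supports each base rule because $\mathrm{KL}(q\|p)\ge\mathrm{KL}(q_Y\|p_Y)$. QED.

### Proof of Theorem 2

If $g$ is logarithmic, then $\sum_v c(\pi_v)=bH(\pi)$, and Theorem 1 applies.

In general, let $c^*$ be the supremum of $E\sum_tF(p_t,p_{t-1})$ over finite martingales starting at $\pi$. By Lemma 1, the least cost is at least $c^*$. We show that $c^*\ge\sum_v c(\pi_v)$, and that equality forces $g$ to be logarithmic.

Write $p_v$ for the probability under $p$ that $X_v=1$, and let $\Gamma(p)=\sum_v g(p_v)$. Call a step *simple* if it changes one marginal of a product distribution. Using a constant signal in (2) shows that the expected value of $F$ over a simple step is at least the expected increase in $\Gamma$. Simple steps can bring all the variables near certainty, so $c^*\ge\sum_v c(\pi_v)$.

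Suppose equality holds. Simple steps can reach any product distribution $p$ with positive probability. At $p$ we may insert any further step that leads to product distributions, and then finish with simple steps. So for any finitely supported random product distribution $q$ with mean $p$,

$$E\,F(q,p)\ \le\ E\sum_v D_g(q_v\|p_v). \tag{6}$$

Define $\rho(a)=a(1-a)g''(a)$. Take $p_1=p_2=a$, and let $A=a(1-a)$. Choose $\alpha,\beta\ge0$, not both zero, and independent fair signs $\sigma_1,\sigma_2$. For small $\epsilon>0$, let

$$q=p\,\big(1+\epsilon\sigma_1\alpha(X_1-a)\big)\big(1+\epsilon\sigma_2\beta(X_2-a)\big).$$

Then $q/p=1+\epsilon\lambda+O(\epsilon^2)$, where

$$\lambda=\sigma_1\alpha(X_1-a)+\sigma_2\beta(X_2-a)$$

has variance $V=(\alpha^2+\beta^2)A$. The right side of (6) is $\tfrac12\epsilon^2V\rho(a)+o(\epsilon^2)$.

To bound the left side, use the pairing signal for $\lambda$ on the four cells of $(X_1,X_2)$. For each pair with $\lambda_i>0>\lambda_j$, let $V_{ij}=p(\{i,j\})\,\lambda_i|\lambda_j|$. These numbers sum to $V$. Choose a variable on which the two cells differ, taking $X_1$ when possible. Let $z_{ij}$ be the probability under $p$, given the pair, that this variable equals 1.

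Under $q$ this probability changes by $\pm\epsilon z_{ij}(1-z_{ij})(\lambda_i-\lambda_j)+O(\epsilon^2)$. Also $z_{ij}(1-z_{ij})(\lambda_i-\lambda_j)^2=\lambda_i|\lambda_j|$. The pair therefore contributes $\tfrac12\epsilon^2V_{ij}\rho(z_{ij})+o(\epsilon^2)$ to (2). Letting $\epsilon\to0$ in (6) gives

$$E_\sigma\sum V_{ij}\,\rho(z_{ij})\ \le\ V\rho(a).$$

Let $\rho_*=\inf\rho\ge0$, and subtract $V\rho_*$ from both sides. All terms on the left are then nonnegative. So each pair that arises for the signs $(+,-)$ satisfies

$$V_{ij}\,\big(\rho(z_{ij})-\rho_*\big)\ \le\ 4V\big(\rho(a)-\rho_*\big). \tag{7}$$

For these signs, labeling each cell by its values of $X_1X_2$,

$$\lambda_{10}=\alpha(1-a)+\beta a,\qquad \lambda_{01}=-\alpha a-\beta(1-a),$$

$$\lambda_{11}=(\alpha-\beta)(1-a),\qquad \lambda_{00}=-(\alpha-\beta)a.$$

First suppose that $\rho(a)=\rho_*$ for some $a\in(0,1)$. Take $\alpha=1$ and $0\le\beta<1$. By (5), the pair $\{11,01\}$ has $z_{ij}=a+\beta(1-a)$, and the pair $\{10,00\}$ has $z_{ij}=(1-\beta)a$. As $\beta$ varies, these values cover $(0,1)$. By (7), $\rho$ is constant.

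Otherwise, since $\rho$ is continuous, there are points $a$ tending to 0 or to 1 along which $\rho(a)\to\rho_*$. Fix $z\in(0,1)$. Eventually $z$ lies between $a$ and $1-a$, so we can choose $\alpha+\beta=1$ with $\alpha a+\beta(1-a)=z$. Then $\lambda_{10}=1-z$ and $\lambda_{01}=-z$, and the pair $\{10,01\}$ has $z_{ij}=z$.

Both cells of this pair have probability $A$, and $m=\tfrac12E|\lambda|\le A$. So (5) gives $V_{ij}\ge Az(1-z)\ge Vz(1-z)$. By (7),

$$\rho(z)-\rho_*\ \le\ \frac{4(\rho(a)-\rho_*)}{z(1-z)}\ \to\ 0.$$

Thus the infimum is attained at $z$, a contradiction.

Hence $g''(a)=b/(a(1-a))$ for a constant $b$, which is positive because $g$ is not affine. This is the logarithmic rule. QED.

### Proof of Theorem 3

Call an edge $e$ of the cube $\{0,1\}^n$ *pivotal* if $f$ differs at its two ends. Rule (3) is the sum, over pivotal edges, of the weighted logarithmic rules with $w=b\mathbf 1_e$. By Lemma 2 it is bluff-proof. Since $\pi$ is a product distribution, its cost is

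$$b\sum_{e\text{ pivotal}}\pi(e)H(\pi|e)=b\sum_v\mathrm{Inf}_v\,H(X_v).$$

Let $p$ and $q$ be product distributions that differ only in the marginal of $X_v$. Only edges in direction $v$ contribute to the truthful profit. On a pivotal edge $Y$ determines $X_v$, and on any other edge $Y$ is constant. So the profit is

$$b\sum_{\omega_{-v}}p(\omega_{-v})\,\mathrm{KL}\big((q|\omega_{-v})_Y\,\big\|\,(p|\omega_{-v})_Y\big).$$

Since $q$ and $p$ agree on $\omega_{-v}$, joint convexity of relative entropy shows that this is at least $b\,\mathrm{KL}(q_Y\|p_Y)$. Thus (3) serves specialists.

For the lower bound, give trader $v$ a signal $Z_v$ that is blank with probability $\delta$, and otherwise shows $X_v$ flipped with probability $\delta$. Let the order be $1,\dots,n,1,\dots,n$, and take a truthful equilibrium.

Trader $v$ can pass at her first turn, as she would with a blank signal. Play then stays on the equilibrium path. At her second turn the estimate $p$ is the posterior given the other signals $Z_{-v}$, and her belief $q$ is the posterior given all signals. These are product distributions that differ only in $X_v$.

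Her equilibrium profit is therefore at least $b\,E\,\mathrm{KL}(q_Y\|p_Y)$, which is $b$ times the conditional mutual information $I(Y;Z_v\mid Z_{-v})$. As $\delta\to0$, this information tends to

$$I(Y;X_v\mid X_{-v})=\mathrm{Inf}_v\,H(X_v).$$

Summing over $v$ gives the bound. QED.

### Proof of Theorem 4

**Upper bound.** Let $w$ be adequate, and use the weight $w_y$ on every state with $Y=y$. Passing to marginals cannot raise relative entropy, and $G_w-g$ is convex. Hence

$$D_w(q\|p)\ \ge\ D_w(q_Y\|p_Y)\ \ge\ D_g(q_Y\|p_Y).$$

So this rule supports $g$. By Lemma 2 it is bluff-proof, and costs at most $(\sum_y\pi_yw_y)\log(N|\mathcal Y|)$.

**A dual form of $\kappa$.** For a strictly positive distribution $r$ on $\mathcal Y$ and a vector $\lambda\in\mathbb R^{\mathcal Y}$, let $Q(r,\lambda)$ be the second derivative of $g$ at $r$ in the direction with components $r_y(\lambda_y-r\cdot\lambda)$. Every direction in the simplex has this form, and $Q$ is unchanged when a constant is added to $\lambda$.

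The same second derivative for $G_w$ is $\min_\gamma\sum_yw_yr_y(\lambda_y-\gamma)^2$. So $w$ is adequate if and only if

$$Q(r,\lambda)\le\sum_yw_yr_y\lambda_y^2\quad\text{for all }r,\lambda. \tag{8}$$

Since $g$ is not affine, some $Q(r,\lambda)$ is positive, and so $\kappa>0$. The set of adequate weights is closed, so a finite $\kappa$ is attained.

For $d\in\mathbb R^{\mathcal Y}_{\ge0}$, let $\phi(d)$ be the supremum of $\sum_jQ(r^j,\lambda^j)$ over finite lists of pairs $(r^j,\lambda^j)$ such that

$$\sum_jr^j_y(\lambda^j_y)^2\le d_y\quad\text{for all }y.$$

The function $\phi$ is nonnegative, monotone, superadditive, and homogeneous of degree one. In what follows, $\pi$ denotes the prior on $\mathcal Y$.

If $\phi(\pi)$ is finite, then $\phi$ is finite and concave, and has a supergradient $w$ at the interior point $\pi$. Homogeneity gives $w\cdot\pi=\phi(\pi)$ and $\phi(d)\le w\cdot d$ for all $d$. In particular $w\ge0$, and lists of length one show that $w$ satisfies (8). Thus $\kappa\le\phi(\pi)$ in every case.

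It remains to fix a list that is feasible for $d=\pi$, with value $Q_0=\sum_jQ(r^j,\lambda^j)>0$, and to show that $\liminf C_N/\log N\ge Q_0$.

**The signals.** Choose $\mu>0$ with $\mu\sum_jr^j_y\le\pi_y$ for all $y$. For each time $t$ and each state, independently assign a random *role*. A state with $Y=y$ gets the role $(j,\tau)$, where $\tau=\pm1$, with probability $\mu r^j_y/(2\pi_y)$. Otherwise it is idle.

Let $u_t(\omega)=\tau\lambda^j_y$ if $\omega$ has the role $(j,\tau)$ at time $t$, and let $u_t(\omega)=0$ if it is idle. For each state, $u_t$ is symmetric about zero and $E\,u_t^2\le\mu$. Let $\nu$ be the joint distribution of $Y$ and the role when $Y$ is drawn from $\pi$, so that $\nu(y,(j,\tau))=\mu r^j_y/2$.

The assignments are fixed before the market opens. Trader $t$ sees a sign $\sigma_t$ with likelihood $(1+\epsilon\sigma_tu_t(\omega))/2$. Let $p_t$ be the posterior after $t$ signs, and let $\nu_t$ be the joint distribution, under $p_{t-1}$, of $Y$ and the role at time $t$.

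In (2), use the signal that announces the role at time $t$. Keep only the terms for non-idle roles given which $Y$ has a strictly positive distribution. After averaging over $\sigma_t$, Lemma 1 shows that trader $t$ expects at least some amount $\Phi(\nu_t)\ge0$. This amount depends only on $\nu_t$, because the likelihood of $\sigma_t$ depends only on $Y$ and the role. The function $\Phi$ is continuous at $\nu$.

Under $\nu$, the role $(j,\tau)$ has probability $\mu/2$, and given this role $Y$ has distribution $r^j$. The sign $\sigma$ changes this distribution to one proportional to $r^j_y(1+\epsilon\sigma\tau\lambda^j_y)$. Hence

$$\Phi(\nu)=\tfrac12\mu\epsilon^2Q_0+o(\epsilon^2).$$

For a state with $Y=y$, also define

$$J_y=E\big[(1+\epsilon u_t)\log(1+\epsilon u_t)\big]\ \le\ \tfrac12\mu\epsilon^2+o(\epsilon^2).$$

Fix $\eta\in(0,1)$, and then fix $\epsilon$ so small that

$$\Phi(\nu)\ge\tfrac12(1-\eta)\mu\epsilon^2Q_0,\qquad \max_yJ_y\le J:=\tfrac12(1+\eta)\mu\epsilon^2.$$

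Use $T=\lfloor(1-\eta)(\log N)/J\rfloor$ traders.

**The distributions $\nu_t$ stay near $\nu$.** We claim that $E\|\nu_t-\nu\|_1\to0$ as $N\to\infty$, uniformly in $t\le T$. The expectation is over both assignments and signs. This is the soft-covering argument of Wyner (1975) and Han and Verdú (1993), and we give the details.

For a sign sequence $z\in\{\pm1\}^{t-1}$, let $L_z(\omega)=\prod_{i<t}(1+\epsilon z_iu_i(\omega))$. For a value $y$ and a role $k$, let

$$B_z(y,k)=\frac1N\sum_{\omega:\,Y=y}L_z(\omega)\,\mathbf 1[\omega\text{ has role }k\text{ at time }t].$$

Given the assignments, the joint probability of $z$, $y$ and $k$ is $2^{-(t-1)}\pi_yB_z(y,k)$. Over the random assignments, $B_z(y,k)$ is an average of $N$ independent and identically distributed terms with mean $\nu(k\mid y)$.

Split each term according to whether $L_z\le N^{1-\eta/2}$. Since $E\,L_z=1$, the average of the small parts has variance at most $N^{-\eta/2}$.

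The average of the large parts has mean at most the probability that $\log L_z>(1-\eta/2)\log N$ under the measure with density $L_z$. Under that measure, $\log L_z$ is a sum of $t-1$ independent bounded terms, each with mean $J_y$. Its mean is at most $(1-\eta)\log N$, and its variance is $O(\log N)$. By Chebyshev's inequality the probability is $O(1/\log N)$. Therefore, uniformly in $z$ and $t$,

$$E\,\big|B_z(y,k)-\nu(k\mid y)\big|\ \le\ N^{-\eta/4}+O(1/\log N).$$

It follows that the joint distribution of $(z,y,k)$ has expected $\ell_1$ distance $o(1)$ from the product of the uniform distribution and $\nu$. The average over $z$ of $\|\nu_t-\nu\|_1$ is at most twice that distance. This proves the claim.

**Lower bound.** Since $\Phi$ is nonnegative and continuous at $\nu$, the expected total payment, averaged over assignments, is at least

$$T\big(\Phi(\nu)-o(1)\big)\ \ge\ \Big(\frac{(1-\eta)^2}{1+\eta}\,Q_0-o(1)\Big)\log N.$$

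This bound does not depend on the market maker. Some assignment does at least as well as the average, and it defines a finite martingale of estimates. Letting $\eta\to0$, and then taking the supremum over lists, gives $\liminf C_N/\log N\ge\phi(\pi)\ge\kappa$. QED.

The two examples after Theorem 4 follow from (8). For the logarithmic rule, $w\equiv b$ is adequate. Taking $\lambda$ to be the indicator of $y$ and letting $r_y\to0$ shows that every adequate $w$ has $w_y\ge b$.

For $g(a)=ba^2$, condition (8) says that

$$2ba(1-a)\big((1-a)/w_1+a/w_0\big)\le1\quad\text{for all }a\in(0,1).$$

At $a=1/2$ this forces $(w_0+w_1)/2\ge b/2$, and the weights $w_0=w_1=b/2$ satisfy it for every $a$.
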